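# The Limits of Higher-Order Refinement in Partially Linear Mean and Quantile IV Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a root-$n$ test or confidence interval can hold its nominal level when the nuisance parameter is an unknown function of an endogenous variable. The models are the partially linear mean and quantile IV regressions with a scalar coefficient. We assume a bounded design, positive information, and sieve approximation and stability conditions. For quantiles we also assume mild ill-posedness, smooth conditional densities and a quantitative identification condition. For an explicit rate $r_n$ depending on smoothness and ill-posedness, we prove that: (1) a randomized, debiased sieve minimum distance estimator has one-sided error $r_n$ and two-sided error $r_n^2$, up to an arbitrarily small loss in the exponent; (2) no test with a standard local power function, bootstrapped or not, improves on these rates; (3) under mild ill-posedness, second-order refinement is therefore possible exactly above a smoothness threshold, which differs between means and quantiles; (4) in the severely ill-posed mean IV model with a polynomially approximable instrument, the coefficient has a root-$n$ asymptotically normal estimator, yet the best possible accuracy is a power of $1/\log n$, whose exponent we find.

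*JEL Classification:* C12; C14; C26

*Keywords:* Coverage error; Higher-order refinement; Nonparametric endogeneity; Nonsmooth residuals; Sieve measure of ill-posedness; Weighted bootstrap

## 1 Introduction

Two leading semiparametric models with nonparametric endogeneity share the equation

$$Y_3=\theta_0Y_1+h_0(Y_2)+U, \tag{1.1}$$

with $\theta_0$ a scalar, $Y_2$ a $d$-dimensional endogenous regressor and $X$ a vector of instruments. The mean IV model (M) imposes $E[U|X]=0$. The quantile IV model (Q) imposes $\Pr(U\le0|X)=\gamma$ for a known $\gamma\in(0,1)$.

The sieve minimum distance (SMD) approach to such models is due to Newey and Powell (2003) and Ai and Chen (2003). Chen and Pouzo (2009) allow nonsmooth residuals, and justify a weighted bootstrap and a chi-square approximation for inference on $\theta_0$. Their Remark 4.1 observes that in model (M) root-$n$ normality survives even when $h_0$ can be estimated only at a logarithmic rate. They close by pointing to the absence of any higher-order theory under nonparametric endogeneity, and to bootstrap refinement as an open problem. The question is raised again in Chen and Pouzo (2015). The later results on root-$n$ inference known to us, such as Bennett et al. (2022), are also first-order.

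Without nonparametric endogeneity, Robinson (1995), Linton (1995) and Nishiyama and Robinson (2005) study the second-order behavior of particular semiparametric statistics. Kaplan and Sun (2017) do so for parametric quantile IV. Hall and Jing (1995) and Calonico et al. (2020) judge intervals by their worst-case coverage error, for a mean and within a class of local polynomial intervals respectively. We adopt that criterion.

Table 1 gives the rates that we obtain. Here $s$ is the smoothness of $h_0$, $t$ is the order of approximation of the orthogonalized instrument, and $\tau_k$ is the sieve measure of ill-posedness. Section 2 defines them and states the assumptions.

| Case | Ill-posedness | Smoothness | $k_n$ | $d\nu$ | $r_n\equiv k_n^{-\nu}$ |
|---|---|---|---|---|---|
| (M), mild | $\tau_k\lesssim k^{a/d}$, $a>d/2$ | $s>d/2$, $t>d/4$ | $n^{\frac{d}{2a+d}}$ | $s+t-\frac d2$ | $n^{-\frac{s+t-d/2}{2a+d}}$ |
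| (M), severe | $\tau_k\lesssim \exp(k^{a/d})$, $a>0$ | $s>d/2$, $t>d/4$ | $(\log n)^{\frac da}$ | $s+t-\frac d2$ | $(\log n)^{-\frac{s+t-d/2}{a}}$ |
| (Q), mild | $\tau_k\asymp k^{a/d}$, $a>d/2$ | $t=s-a>d/4$ | $n^{\frac{d}{4a+d}}$ | $2s-2a-\frac d2$ | $n^{-\frac{2s-2a-d/2}{4a+d}}$ |

Table 1: The three cases. The one-sided rate is $r_n$ and the two-sided rate is $r_n^2$.

**First**, we construct a Wald statistic whose normal approximation has error $r_n$ and whose chi-square approximation has error $r_n^2$, up to an arbitrarily small loss in the exponent. The estimator uses an asymptotically negligible randomization. It has the influence function of identity-weighted SMD, so it is efficient in model (Q) and in the homoskedastic model (M). In the mild cases the error reaches any polynomial order once $s$ is large, although the quantile residual is discontinuous.

**Second**, we show that these rates cannot be improved by any test whose limiting local power function has a nonzero first derivative (one-sided) or second derivative (two-sided) at the null. This covers every choice of bootstrap weights, number of bootstrap iterations or Bartlett correction that preserves the usual first-order behavior. The bound holds along a subsequence of sample sizes at fixed laws, which are generic within an explicit submodel.

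**Third**, the two bounds tell us when refinement is possible. A one-sided error $o(n^{-1/2})$ or a two-sided error $o(n^{-1})$ is uniformly attainable in the mild model (M) if and only if $s+t>a+d$. In model (Q) the condition is $s>2a+d/2$. In the severe model (M) no polynomial accuracy is attainable. Thus ill-posedness that leaves no trace in the rate of convergence of $\hat\theta$ determines how far inference based on it can be trusted.

The bound in model (M) arises because the conditional expectation operator is unknown. Beyond about $k_n$ sieve terms, a perturbation of $h_0$ aligned with a perturbation of the first stage imitates a change in $\theta_0$. In model (Q) the square of a perturbation of $h_0$ does so by itself. Such random-sign mixtures go back at least to Bickel and Ritov (1988) and Robins et al. (2009). Chen and Christensen (2018) use them for quadratic functionals in mean IV regression, whose root-$n$ boundary $s=a+d/4$ (Breunig and Chen, 2022) is also where our exponent for (Q) vanishes. Derumigny and Schmidt-Hieber (2023) give related lower bounds on bias. The imitated change is far smaller than $n^{-1/2}$ here, so we continue the mixture to complex amplitudes and compare derivatives.

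For attainability, we turn the SMD first-order conditions into a polynomial system and estimate its Newton iterates without bias by a branching sample split. Removing bias with independent subsamples is familiar from Nemirovski (2000) and Robins et al. (2008). We then remove non-normality by adding noise drawn from an estimated Edgeworth deconvolution. This step borrows from Stein (1945), Hall (1983) and the signed kernels of Lou et al. (2024).

Section 2 gives the assumptions and the estimator, Section 3 its accuracy, and Section 4 the lower bounds. Proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $Z\equiv(Y_1,Y_2,Y_3,X)$. For a pair $\beta=(\vartheta,g)$, put $\beta(Z)\equiv\vartheta Y_1+g(Y_2)$ and $\|\beta\|^2\equiv\vartheta^2+\|g\|^2$. The standard normal cdf is $\Phi$. We set $q\equiv1$ in model (M) and $q\equiv2$ in model (Q).

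## 2 A Debiased SMD Estimator

### 2.1 Assumptions

For $\alpha=(\theta,h)$ define

$$\begin{aligned}
\text{(M):}&\quad \rho(Z,\alpha)\equiv\alpha(Z)-Y_3, && F(y)\equiv y-E[Y_3|Y_1,Y_2,X];\\
\text{(Q):}&\quad \rho(Z,\alpha)\equiv1\{Y_3\le\alpha(Z)\}-\gamma, && F(y)\equiv\Pr(Y_3\le y|Y_1,Y_2,X)-\gamma.
\end{aligned}$$

The conditional moment $m(\alpha)\equiv E[\rho(Z,\alpha)|X]$ has derivative $T\beta\equiv E[F'(\alpha_0(Z))\beta(Z)|X]$ at $\alpha_0=(\theta_0,h_0)$. Write $D\equiv T(1,0)$ and $Tg\equiv T(0,g)$. The orthogonalized instrument $\psi$ is the residual from projecting $D$ on the closure of $\{Tg:g\in L^2(Y_2)\}$. Put

$$\varphi(Z)\equiv-\psi(X)\rho(Z,\alpha_0)/\|\psi\|^2,\qquad V^{-1}\equiv E[\varphi(Z)^2].$$

These are the influence function and variance in Theorem 3.1 of Chen and Pouzo (2009) under identity weighting. When $E[\rho(Z,\alpha_0)^2|X]$ is constant, $V$ is the efficiency bound.

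Let $\mathcal H_k$ be the span of $k$ known functions $e^k(Y_2)$, and let $\mathcal B_k\equiv\mathbb R\times\mathcal H_k$. Let $\mathcal M_k$ be the span of known functions $p^k(X)$, with $L^2(X)$ projection $\Pi_k$. Following Blundell et al. (2007), define

$$\tau_k\equiv\sup_{0\neq\beta\in\mathcal B_k}\|\beta\|/\|T\beta\|,\qquad\text{and put}\qquad b_k\equiv k^{-s/d}/\tau_{k+1}.$$

**Assumption 2.1.** *(i) The data are i.i.d., $|Y_1|\le C_0$, and the law of $(Y_2,X)$ has density at most $C_0$ with respect to the product of its marginals; (ii) $m(\alpha_0)=0$, and $\alpha_0$ lies in a known set $\mathcal A$ on which $|\theta|+\sup|h|\le C_0$; (iii) in model (M), $|Y_3|\le C_0$ and $E[U^2|X]\ge1/C_0$; in model (Q), $\sup_y|F^{(j)}(y)|\le C_j$ almost surely for every $j\ge1$.*

**Assumption 2.2.** *For all $k$: (i) $p^k$ has at most $C_0k$ entries, $|e^k|$ and $|p^k|$ are bounded by $C_0\sqrt k$, and their second moment matrices have eigenvalues in $[1/C_0,C_0]$; (ii) $\|T\beta\|\le C_0\|\Pi_kT\beta\|$ on $\mathcal B_k$; (iii) $\tau_k$ satisfies the relevant line of Table 1, with constants $C_0^{\pm1}$.*

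**Assumption 2.3.** *With $s,t$ as in Table 1, for all $k$: (i) some $\alpha_k=(\theta_0,h_k)\in\mathcal A\cap\mathcal B_k$ satisfies $\|h_k-h_0\|\le C_0k^{-s/d}$ and $\|T(h_k-h_0)\|\le C_0b_k$; (ii) $\|\psi\|\ge1/C_0$ and*

$$\|\psi-\Pi_k\psi\|+\inf_{w\in\mathcal H_k}\|D-Tw-\psi\|\le C_0k^{-t/d};$$

*(iii) in model (Q), $\|T(\alpha-\alpha_0)\|\le C_0(\|\Pi_km(\alpha)\|+b_k)$ for all $\alpha\in\mathcal A\cap\mathcal B_k$.*

The second bound in Assumption 2.3(i) is a stability condition of the kind used by Blundell et al. (2007). Part (ii) attaches a polynomial rate to the approximations in Assumptions 3.2(iii) and 3.4 of Chen and Pouzo (2009). Like those assumptions, it does not require a square integrable least favorable direction. Part (iii) combines a global version of the lower bound in their Assumption 2.9(ii) with approximation of $m(\alpha)$ by the instruments. The value $t=s-a$ in model (Q) is the smoothness that $\psi$ inherits from $h_0$ in the submodel of Section 4.

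Fix a line of Table 1, the bases, the set $\mathcal A$ and all the constants. We denote by $\mathcal P$ the class of laws that satisfy Assumptions 2.1–2.3.

### 2.2 Construction

Fix $\varepsilon\in(0,1/20]$ and an integer $L$. Let $B\equiv\lceil k_n^\varepsilon\rceil$ and $B'\equiv\lceil\sqrt B\rceil$. Divide the sample into $3+(L+1)B'+B$ blocks of the largest possible common size $N$. Then $NB/n\to1$.

**Step 1: sieve dimension.** In model (Q) take $k\equiv\lceil N^{1/(4a/d+1+8\varepsilon)}\rceil$. In model (M) let $\hat G_j$ be the average of $p^j(X)(Y_1,e^j(Y_2)')$ over the first block. Take the smallest integer $k\ge\sqrt{k_n}$ for which

$$\min_{|u|=1}|\hat G_{k+1}u|<k^{1/2+4\varepsilon}N^{-1/2},$$

or $k=N$ if no smaller integer qualifies. A similar rule bounds the search range in Chen et al. (2021). Put $\eta\equiv k^{-\varepsilon}$.

**Step 2: pilot.** Let $\hat M(\alpha)$ be the average of $p^k(X)\rho(Z,\alpha)$ over the second block. Let $\tilde\alpha=(\tilde\theta,\tilde h)$ be a measurable minimizer of $|\hat M(\alpha)|$ over $\mathcal A\cap\mathcal B_k$, up to tolerance $N^{-1/2}$.

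**Step 3: polynomial equations.** In model (M) put $r\equiv1$ and $R(Z,u)\equiv\rho(Z,\tilde\alpha)+u$. In model (Q) put $r\equiv L$, and let $R(Z,u)$ be the polynomial of degree at most $r$ in $u$ that equals $1\{Y_3\le\tilde\alpha(Z)+u\}-\gamma$ at $u=0,\eta,\dots,r\eta$. Write $R(Z,u)=\sum_{j=0}^rR_j(Z)u^j$.

Identify $z=(\beta,\lambda)\in\mathcal B_k\times\mathcal M_k$ with its coefficient vector, and let $\vartheta(z)$ be the scalar component of $\beta$. Define symmetric $j$-linear maps $g_j(Z)$ by

$$\nabla_z\Big\{\lambda(X)R(Z,\beta(Z))+\tfrac12\lambda(X)^2\Big\}=\sum_{j=0}^rg_j(Z)[z,\dots,z]. \tag{2.1}$$

Setting the expectation of (2.1) to zero gives the population SMD first-order conditions for the residual $R$. Let $\tilde H$ be the average of the matrix $g_1$ over the third block. If it is singular, read $\tilde H^{-1}$ as zero.

**Step 4: branching Newton steps.** For a subsample $I$, let $\bar g_j(I)$ be the average of $g_j$ over $I$, and put $\hat z_0(I)\equiv0$. To define $\hat z_{l+1}(I)$, split $I$ into nearly equal parts $I_0,\dots,I_r$. Put $y_i\equiv\hat z_l(I_i)$ for $i\ge1$, and set

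$$\hat z_{l+1}(I)\equiv y_1-\tilde H^{-1}\Big\{\bar g_0(I)+\sum_{j=1}^r\bar g_j(I_0)[y_1,\dots,y_j]\Big\}. \tag{2.2}$$

Each remaining block $I$ yields an estimate $\theta_I\equiv\tilde\theta+\vartheta(\hat z_L(I))$.

**Step 5: normalization.** Arrange the values $\sqrt N\theta_I$ into groups $0,\dots,L$ of size $B'$ and a main group of size $B$. Let $\tilde v^2$ be the sample variance of group 0. Let $\hat\kappa_{ij}$ be Fisher's $k$-statistic of order $j$ in group $i$, that is, the U-statistic that is unbiased for the $j$th cumulant. Define

$$\hat\Delta_i(u)\equiv\frac{\hat\kappa_{i2}-\tilde v^2}{2}u^2+\sum_{j=3}^L\frac{\hat\kappa_{ij}u^j}{j!\,B^{j/2-1}},\qquad
\hat P(u)\equiv\sum_{i=1}^L\frac{(-1)^i}{i!}\hat\Delta_1(u)\cdots\hat\Delta_i(u).$$

Let $f_\varsigma$ be the normal density with mean zero and standard deviation $\varsigma\equiv1/\log B$. Draw $\Xi$ from the density proportional to the positive part of $f_\varsigma+\hat P(-d/dx)f_\varsigma$. The estimator, its standard error and the Wald statistic are

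$$\hat\theta\equiv\frac1B\sum_{I\ \mathrm{main}}\theta_I+\frac{\Xi}{\sqrt{NB}},\qquad
\widehat{se}\equiv\sqrt{\frac{\tilde v^2+\varsigma^2}{NB}},\qquad
W_n\equiv\frac{\hat\theta-\theta_0}{\widehat{se}}.$$

## 3 Normal and Chi-square Approximation

**Theorem 3.1.** *Consider any line of Table 1 under Assumptions 2.1–2.3. Suppose that $\varepsilon'\equiv(7+9\nu)\varepsilon<\nu$ and $L\ge16(s+t)/(d\varepsilon)$. Then, uniformly over $\mathcal P$:*

*(1) $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi(Z_i)+o_P(1)$ and $n\,\widehat{se}^{\,2}=V^{-1}+o_P(1)$;*

*(2) $\sup_x|\Pr(W_n\le x)-\Phi(x)|=O(k_n^{-(\nu-\varepsilon')})$;*

*(3) $\sup_x|\Pr(W_n^2\le x)-\Pr(\chi^2_1\le x)|=O(k_n^{-2(\nu-\varepsilon')})$.*

Since $\varepsilon$ may be arbitrarily small, the usual one-sided and symmetric intervals with normal critical values attain the exponents of $r_n$ and $r_n^2$. No Cramér condition is required.

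**Remark 3.1.** The procedure uses $a$, but a single choice of $(\varepsilon,L)$ serves all $(s,t)$ that satisfy the two inequalities in the theorem. In particular the sieve dimension is not tuned to $s$. In the mild cases and for small $\varepsilon$, it is of larger order than the dimension $n^{d/(2s+2a+d)}$ used to estimate $h_0$ at the optimal rate.

## 4 Accuracy Bounds

### 4.1 Two submodels

Let $X=(X_1,X_2)$ be uniform on $\{-1,1\}\times\mathbb T^d$, where $\mathbb T^d$ is the unit torus. Let $e_1=1,e_2,\dots$ be the real trigonometric orthonormal basis, ordered by the length of the frequency. Then $\|g\|_{H^u}^2\equiv\sum_jj^{2u/d}\langle g,e_j\rangle^2$ defines a norm equivalent to the Sobolev norm of order $u$. Take

$$e^k=(e_1,\dots,e_k)',\qquad p^k(x)=(e^k(x_2)',x_1e^k(x_2)')',\qquad\mathcal A=\{|\theta|\le c_0,\ \|h\|_{H^s}\le c_0\}.$$

Let $K(w,x_2)\equiv\sum_j\sigma_je_j(w)e_j(x_2)$ with $\sigma_1=1$, and write $K$ also for the associated operator. Let $\bar\tau_k$ be $k^{a/d}$ in the mild cases and $\exp(k^{a/d})$ in the severe case, and set

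$$|\sigma_j|=c/\bar\tau_{2^l}\qquad(2^l<j\le2^{l+1},\ l\ge0). \tag{4.1}$$

The signs and the constant $c$ are chosen so that $1/2\le K(w,x_2)\le3/2$.

**Model (M).** The nuisance parameter is $\zeta=(h,\omega)$, with $\|h\|_{H^s}\le c_0$, $\|\omega\|_{H^t}\le c_0$ and $\int\omega=0$. Put $Y_1=X_1$. Given $X=x$, let $(Y_3,Y_2)$ have the following density on $[-1,1]\times\mathbb T^d$:

$$\tfrac12\{K(w,x_2)+x_1(K\omega)(w)+3y\mu(x)\},\qquad\mu(x)\equiv(Kh)(x_2)+x_1\{\theta+\langle K\omega,h\rangle\}. \tag{4.2}$$

**Model (Q).** The nuisance parameter is $\zeta=h$, with $\|h\|_{H^s}\le c_0$. Given $X$, let $Y_2$ have density $K(\cdot,X_2)$. Given $(Y_2,X)$, let $Y_1$ equal $0$ or $2X_1$ with equal probabilities.

Fix a cdf $F_0$ with bounded derivatives of all orders, with $F_0(0)=\gamma$ and $F_0'=c_1>0$ on $[-1,1]$. Fix smooth $F_1,F_2$ supported in $(-1,1)$, with $|F_1'|\le1/8$, and with $F_1(y)=y^2$ and $F_2(y)=1$ near zero. The conditional cdf of $Y_3$ is

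$$F_0(y)+c_1\{2x_11\{Y_1=0\}F_1(y)-\mu(x)F_2(y)\},\qquad\mu(x)\equiv(Kh)(x_2)+x_1\{\theta+K(h^2)(x_2)\}. \tag{4.3}$$

In either model, call this law $P_{\theta,\zeta}$. The set $\mathcal N$ of nuisance values is a complete metric space under the norms that define it.

**Lemma 4.1.** *A kernel as above exists. If $c_0$ is small and $C_0,C_1,\dots$ are large, then $P_{\theta,\zeta}\in\mathcal P$, with $\alpha_0=(\theta,h)$, for all $|\theta|\le c_0$ and $\zeta\in\mathcal N$.*

### 4.2 Lower bounds

Let $\phi_n$ be possibly randomized tests of $\theta=0$ with nominal level $\pi_0$. We say that they have *order* $j\ge1$ if, for each $\zeta\in\mathcal N$, the local power $E_{u/\sqrt n,\zeta}[\phi_n]$ converges for $u$ near zero to a function $\pi_\zeta(u)$ with $\pi_\zeta^{(j)}(0)\ne0$. Such a limit is automatically analytic.

Order is a first-order asymptotic property. Any test asymptotically equivalent to a one-sided Wald test based on a regular, asymptotically normal estimator has order 1. Its two-sided counterpart has order 2. This includes the tests of Theorem 3.1, and tests based on the weighted bootstrap or the profiled SMD criterion whenever their first-order theory applies. Confidence sets are covered by checking whether they contain zero.

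**Theorem 4.1.** *Consider any line of Table 1. Let $\phi_n$ have order $j$, and let $0<\iota_n\to0$. Then the set of $\zeta\in\mathcal N$ for which*

$$|E_{0,\zeta}[\phi_n]-\pi_0|=O(\iota_nr_n^j)$$

*is meager, so its complement is dense. In particular, $\sup_{\zeta}|E_{0,\zeta}[\phi_n]-\pi_0|$ is not $o(r_n^j)$.*

Comparing the exponents in Theorems 3.1 and 4.1 with $1/2$ gives the following.

**Corollary 4.1.** *Let $\mathcal P$ be as in Lemma 4.1 and let $j\in\{1,2\}$. Tests of order $j$ whose null rejection probability is $\pi_0+o(n^{-j/2})$, uniformly over the null laws in $\mathcal P$, exist: (1) in the mild model (M), if and only if $s+t>a+d$; (2) in model (Q), if and only if $s>2a+d/2$. (3) In the severe model (M), no test of order $j$ has uniform error $O(n^{-c})$ for any $c>0$.*

In the severe case, the sharp exponent refers to the class in which $\exp(k^{a/d})$ is an upper bound on ill-posedness. The singular values (4.1) that attain it are constant on dyadic blocks. The next result shows that logarithmic accuracy does not depend on this feature. It also treats smooth least favorable directions.

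**Theorem 4.2.** *In the severe model (M), replace (4.1) by $\sigma_j=c\exp(-j^{a/d})$ for $j\ge2$, with $c$ small. Then Lemma 4.1 remains true, and:*

*(1) Theorem 4.1 holds with $r_n$ replaced by $(\log n)^{-(s+t)/a}$.*

*(2) Suppose further that $\mathcal N$ is defined with $\|K^{-1}\omega\|_{H^t}$ in place of $\|\omega\|_{H^t}$. Then $D-\psi=Tw^*$ with $w^*$ bounded in $H^t$, and Theorem 4.1 holds with $r_n$ replaced by $n^{-1/2}(\log n)^{-(s+t)/a}$.*

By part (2), no finite amount of Sobolev smoothness of $h_0$ and $w^*$ permits a polynomial improvement on the classical errors $n^{-1/2}$ and $n^{-1}$ under severe ill-posedness. For the operator in part (1), our results place the best one-sided exponent of $1/\log n$ between $(s+t-d/2)/a$ and $(s+t)/a$.

## 5 Conclusion

For the classes in Table 1, we have found the best exponent of the coverage error of root-$n$ inference on $\theta_0$, and with it the conditions under which higher-order refinement is possible. The answer depends on the degree of ill-posedness even where the convergence rate does not.

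At or below the thresholds of Corollary 4.1, the question raised by Chen and Pouzo (2009) has a negative answer for every bootstrap with the usual first-order behavior. Above them, refinement is achieved by our estimator. We do not determine whether the original weighted bootstrap also achieves it. The estimator was built to establish attainability, its constants are large, and we make no claim about its finite-sample performance.

## A Mathematical Appendix

Throughout, $n$ is large and the constants $c,C$ are uniform over $\mathcal P$. They may depend on $\varepsilon$, $L$ and the order of a moment. An event is *negligible* if its probability is $O(k_n^{-M})$ for every $M$, uniformly over $\mathcal P$.

We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 1.6). Suppose that $A$ is a random $d_1\times d_2$ matrix with $\|A\|\le\bar a$ and $\|EAA'\|,\|EA'A\|\le v$. Then, with probability at least $1-(d_1+d_2)e^{-x}$, the average of $N$ independent copies is within $C(\sqrt{vx/N}+\bar ax/N)$ of $EA$. For scalars, the $L^p$ norm of the deviation is therefore at most $C(\sqrt{v/N}+\bar a/N)$.

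Assumption 2.1 implies

$$E[\beta(Z)^2|X]\le C\|\beta\|^2. \tag{A.1}$$

It also makes $g\mapsto Tg$ an integral operator with bounded kernel, and hence with bounded Hilbert–Schmidt norm. As $\dim\mathcal H_k=k$, it follows that $\tau_k\ge c\sqrt k$.

In model (M), $m(\alpha_k)=T(h_k-h_0)$. In model (Q), Taylor's theorem and (A.1) give the same identity up to $O(k^{-2s/d})=O(k^{-t/d}b_k)$. Thus in both models

$$\|m(\alpha_k)-T(h_k-h_0)\|\le Ck^{-t/d}b_k,\qquad\|m(\alpha_k)\|\le Cb_k. \tag{A.2}$$

Put $\delta\equiv k^{1/2+\varepsilon}N^{-1/2}$.

**Lemma A.1.** *Outside a negligible event, $k\ge ck_n^{1-9\varepsilon}$, $\|T(\tilde\alpha-\alpha_k)\|\le C\delta$, and*

$$k\le C\sqrt N,\qquad\tau_k^q\delta\le C\eta^3,\qquad b_k\le C\delta,\qquad\sqrt Nk^{-t/d}b_k\le Ck^{4\varepsilon-\nu}. \tag{A.3}$$

**Proof of Lemma A.1**: We first show that

$$c\,\tau_k^qk^{1/2+4\varepsilon}\le\sqrt N\le C\tau_{k+1}^qk^{1/2+4\varepsilon}. \tag{A.4}$$

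In model (Q) this follows from the choice of $k$.

In model (M), Assumption 2.2 gives $\min_{|u|=1}|E[\hat G_j]u|\asymp1/\tau_j$. Apply Bernstein's inequality with $\bar a,v\le Cj$ and $x=j^{\varepsilon/2}$. Outside a negligible event, $\|\hat G_j-E\hat G_j\|\le j^{1/2+\varepsilon}N^{-1/2}$ for all $\sqrt{k_n}\le j\le N$. This error is of smaller order than the threshold in Step 1.

Since $\tau_j\ge c\sqrt j$, the rule stops by $\lceil\sqrt N\rceil$. Stopping at $k$ gives the right inequality in (A.4), and not stopping at $k-1$ gives the left one. If $k=\lceil\sqrt{k_n}\rceil$, the left one follows directly from the bound on $\tau_k$ in Table 1.

Inserting Table 1 in the right inequality gives $k\ge ck_n^{1-9\varepsilon}$. The left inequality gives the first two claims in (A.3). The right one gives $\sqrt Nb_k\le C\tau_{k+1}^{q-1}k^{1/2+4\varepsilon-s/d}$, and hence the other two.

Now condition on $k$ and let $M(\alpha)\equiv E\hat M(\alpha)$. We claim that $\sup_{\mathcal A\cap\mathcal B_k}|\hat M-M|\le C\delta$ outside a negligible event. In model (M) the coefficient vector of $\alpha$ is bounded, so it suffices to apply Bernstein's inequality to $p^k(X)(Y_1,e^k(Y_2)',Y_3)$ with $x=k^\varepsilon$.

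In model (Q), take a $1/N$-net for the functions $\alpha(Z)$ in the supremum norm, and a $1/2$-net of unit vectors $u$. Both have log-cardinality $O(k\log k)$. Apply the scalar inequality with $x=k^{1+\varepsilon}$ and a union bound. At all net points,

$$|u'(\hat M-M)(\alpha)|\le C(\sqrt{x/N}+\sqrt k\,x/N)\le C\delta,$$

and at most $Cx$ observations satisfy $|Y_3-\alpha(Z)|\le1/N$. Moving off the net thus changes $\hat M$ and $M$ by at most $C\sqrt k\,x/N\le C\delta$. This proves the claim.

Since $|M(\alpha)|\asymp\|\Pi_km(\alpha)\|$, comparison with $\alpha_k$ and (A.2) yield $\|\Pi_km(\tilde\alpha)\|\le C\delta$. The bound on $T(\tilde\alpha-\alpha_k)$ follows from Assumption 2.3(i), together with Assumption 2.2(ii) in model (M) and Assumption 2.3(iii) in model (Q). *Q.E.D.*

We now condition on the first two blocks. The recursion (2.2) is equivariant under linear changes of coordinates. We may therefore use coordinates in which

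$$|z|^2=\|\Pi_kT\beta\|^2+\|\lambda\|^2.$$

The map $\beta\mapsto\Pi_kT\beta$ then has a matrix $G$ with $G'G=I$. Put

$$H\equiv\begin{pmatrix}0&G'\\G&I\end{pmatrix},\qquad\Psi_j\equiv Eg_j(Z),\qquad\Psi(z)\equiv\sum_{j=0}^r\Psi_j[z,\dots,z],\qquad z^\circ\equiv(\alpha_k-\tilde\alpha,0).$$

The eigenvalues of $H$ lie in $\{1,(1\pm\sqrt5)/2\}$, so $\|H^{-1}\|\le2$. By Lemma A.1, $|z^\circ|\le C\delta$.

Let $\Pi_k^\circ$ be the projection on $\Pi_kT\mathcal H_k$, and let $\psi_k\equiv(\Pi_k-\Pi_k^\circ)D$. For $g\in\mathcal H_k$, orthogonality of $\psi$ to $Tg$ gives

$$|\langle\psi,\Pi_kTg\rangle|=|\langle\Pi_k\psi-\psi,Tg\rangle|\le Ck^{-t/d}\|\Pi_kTg\|.$$

Hence $\|\Pi_k^\circ\psi\|\le Ck^{-t/d}$. Assumption 2.3(ii) gives $\psi_k=(\Pi_k-\Pi_k^\circ)\psi+O(k^{-t/d})$, and so

$$\|\psi_k-\psi\|\le Ck^{-t/d}. \tag{A.5}$$

We have $\vartheta(z)=\langle\psi_k,\Pi_kT\beta\rangle/\|\psi_k\|^2$, so $|\vartheta(z)|\le C|z|$. If the vector $(0,y)$ represents a linear functional $y(\lambda)$ on $\mathcal M_k$, then $H^{-1}(0,y)=(G'y,(I-GG')y)$. Since $\psi_k$ lies in the range of $G$,

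$$\vartheta(H^{-1}(0,y))=y(\psi_k)/\|\psi_k\|^2. \tag{A.6}$$

Finally let $\Lambda\equiv\tau_k$ in model (M) and $\Lambda\equiv\tau_k^2/\eta^2$ in model (Q). By (A.3), $\Lambda\delta\le C\eta$.

**Lemma A.2.** *(1) For unit vectors $u_0,\dots,u_j$ and a fresh subsample $I$ of size at least $cN$,*

$$\|u_0'(\bar g_j(I)-\Psi_j)[u_1,\dots,u_j]\|_p\le C\Lambda^jN^{-1/2}.$$

*(2) $\|\Psi_j\|\le C\Lambda^{j-1}$ for $j\ge2$.*

*(3) $|\Psi(z^\circ)|\le Cb_k$, $\ |\vartheta(H^{-1}\Psi(z^\circ))|\le Ck^{-t/d}b_k$, and $\|\Psi'(z^\circ)-H\|\le Ck^{-t/d}$.*

*(4) Outside a negligible event, $\|\tilde H-H\|+\|\Psi_1-H\|\le C\eta$.*

**Proof of Lemma A.2**: Write $u_i=(\beta_i,\lambda_i)$. Then $\|\lambda_i\|\le1$ and $\sup|\lambda_i|\le C\sqrt k$. Also $E[\beta_i(Z)^2|X]\le C\tau_k^2$ and $\sup|\beta_i(Z)|\le C\sqrt k\tau_k\le C\tau_k^2$. Differentiating (2.1) gives

$$u_0'g_j(Z)[u_1,\dots,u_j]=R_j(Z)\sum_{i=0}^j\lambda_i(X)\prod_{i'\ne i}\beta_{i'}(Z)+1\{j=1\}\lambda_0(X)\lambda_1(X).$$

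Here $|R_j|\le C$ in model (M) and $|R_j|\le C\eta^{-j}$ in model (Q). The displayed variable thus has $L^2$ norm at most $C\Lambda^j$ and is bounded by $Ck\Lambda^j$. As $k\le C\sqrt N$, Bernstein's inequality gives (1).

Terms with $j\ge2$ occur only in model (Q). Bound two of the factors $\beta_{i'}$ by the conditional Cauchy–Schwarz inequality and the others by their suprema. The absolute mean is then at most $C\eta^{-j}\tau_k^{2j-2}\le C\Lambda^{j-1}$, which is (2).

For (3), let $\bar R(u)\equiv E[R(Z,u)|Y_1,Y_2,X]$. In model (M) it equals $F(\tilde\alpha(Z)+u)$. In model (Q) it interpolates this function. Interpolation reproduces the Taylor polynomial of degree $L$, so on $|u|\le\eta$ the two functions and their first derivatives differ by at most $C\eta^L\le Ck^{-2s/d}$. This applies at $u=(\alpha_k-\tilde\alpha)(Z)$, whose absolute value in model (Q) is at most $C\tau_k^2\delta\le\eta$.

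It follows that $\Psi(z^\circ)=(0,y)$, where

$$y(\lambda)=\langle\lambda,m(\alpha_k)\rangle+O(k^{-t/d}b_k\|\lambda\|).$$

The first claim of (3) now follows from (A.2). The second follows from (A.2), (A.5), (A.6) and $\langle\psi,T(h_k-h_0)\rangle=0$.

For the third claim, $\Psi'=H$ in model (M). In model (Q), only the off-diagonal blocks of $\Psi'(z^\circ)-H$ can be nonzero, because $\lambda=0$ at $z^\circ$. On unit vectors they are bounded by

$$CE\big[|\lambda(X)\beta(Z)|\,(\eta^L+|h_k-h_0|(Y_2))\big]\le C\tau_kk^{-s/d}\le Ck^{-t/d}.$$

By (2), $\Psi'$ is Lipschitz with constant $C\Lambda$ on balls $\{|z|\le C\delta\}$. Together with (3), this gives $\|\Psi_1-H\|\le C\eta$. Next, $\|g_1\|\le Ck\Lambda$, and summing the $L^2$ bounds over an orthonormal basis gives $\|Eg_1^2\|\le Ck\Lambda^2$. Bernstein's inequality with $x=k^\varepsilon$ yields $\|\tilde H-\Psi_1\|\le C\Lambda\delta\le C\eta$ outside a negligible event. This proves (4). *Q.E.D.*

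**Lemma A.3.** *Condition on the first three blocks, outside a negligible event. The $\theta_I$ are then i.i.d., and their mean $\bar\theta$ satisfies $\sqrt N|\bar\theta-\theta_0|\le Ck^{6\varepsilon-\nu}$. Moreover $\xi_I\equiv\sqrt N(\theta_I-\bar\theta)$ has bounded moments of every order, and*

$$\Big\|\xi_I-N^{-1/2}\sum_{i\in I}\varphi(Z_i)\Big\|_2\le C\eta.$$

**Proof of Lemma A.3**: STEP 1: *The mean.* In (2.2), the variables $\bar g_j(I_0),y_1,\dots,y_j$ are independent. By induction, $z_l\equiv E\hat z_l(I)$ does not depend on $I$ and satisfies exactly

$$z_0=0,\qquad z_{l+1}=z_l-\tilde H^{-1}\Psi(z_l).$$

Take a ball centered at $z^\circ$ whose radius is a large fixed multiple of $\delta$, so that it contains zero. By Lemma A.2, the map $z\mapsto z-\tilde H^{-1}\Psi(z)$ has Lipschitz constant $C\eta$ on this ball and moves its center by at most $Cb_k\le C\delta$. It is therefore a contraction of the ball. Its fixed point $z^*$ and its iterates satisfy

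$$|z^*-z^\circ|\le Cb_k,\qquad|z_l|\le C\delta,\qquad|z_L-z^*|\le C\delta\eta^L\le CN^{-1/2}k^{-\nu}.$$

Write $0=\Psi(z^*)=\Psi(z^\circ)+H(z^*-z^\circ)+\mathrm{rem}$. The remainder vanishes in model (M). In model (Q) its norm is at most $C(k^{-t/d}+\Lambda b_k)b_k\le Ck^{2\varepsilon-t/d}b_k$.

Lemma A.2(3) now gives $|\vartheta(z^*-z^\circ)|\le Ck^{2\varepsilon-t/d}b_k$. Since $\tilde\theta+\vartheta(z^\circ)=\theta_0$, the bound on $\bar\theta$ follows from (A.3).

STEP 2: *The fluctuations.* We prove by induction on $l\ge1$ that, for all $p\ge2$, all unit vectors $u$ and all subsamples of size at least a fixed fraction of $N$,

$$\big\|u'\{\hat z_l(I)-z_l+\tilde H^{-1}(\bar g_0(I)-\Psi_0)\}\big\|_p\le C\eta N^{-1/2}. \tag{A.7}$$

By Lemma A.2(1), (A.7) implies $\|u'(\hat z_l-z_l)\|_p\le CN^{-1/2}$. This weaker bound is trivial for $l=0$, and it is all that the induction step uses. Summing it over the $O(k)$ coordinates shows that $|y_i|$ has $L^p$ norm at most $C\delta$.

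At level $l+1$ the vector in braces in (A.7) equals

$$(I-\tilde H^{-1}\Psi_1)(y_1-z_l)-\tilde H^{-1}\sum_{j\ge1}(\bar g_j(I_0)-\Psi_j)[y_1,\dots,y_j]-\tilde H^{-1}\sum_{j\ge2}\big\{\Psi_j[y_1,\dots,y_j]-\Psi_j[z_l,\dots,z_l]\big\}.$$

The first term contributes at most $C\eta N^{-1/2}$ by Lemma A.2(4). In the first sum, condition on the $y_i$ and use Lemma A.2(1). Each summand contributes at most $C(\Lambda\delta)^jN^{-1/2}$.

Each summand of the last sum telescopes into terms that are linear in one $y_i-z_l$. Conditioning on the other arguments and using Lemma A.2(2) bounds each such term by $C(\Lambda\delta)^{j-1}N^{-1/2}$. Since $\Lambda\delta\le C\eta$, this proves (A.7), and with it the moment bounds.

STEP 3: *The leading term.* By (A.6) and Lemma A.2(4), $\vartheta(\tilde H^{-1}g_0(Z))$ is within $C\eta$ in $L^2$ of $\psi_k(X)\rho(Z,\tilde\alpha)/\|\psi_k\|^2$. In both models, (A.1) gives

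$$E[(\rho(Z,\tilde\alpha)-\rho(Z,\alpha_0))^2|X]\le C\|\tilde\alpha-\alpha_0\|\le C(\tau_k\delta+k^{-s/d})\le C\eta^2.$$

With (A.5), this shows that $\|\vartheta(\tilde H^{-1}g_0)+\varphi\|_2\le C\eta$. The last claim follows from (A.7). *Q.E.D.*

**Lemma A.4.** *Let the $\xi_I$ be i.i.d. with mean zero, variance $\kappa_2\ge c$ and bounded moments of every order. Let $\bar\xi$ be their average over the main group. The event $|\tilde v^2-\kappa_2|>B^{-1/8}$ has probability $O(B^{-M})$ for every $M$. Outside it, $E[\Xi^2|\tilde v]\le C\varsigma^2$ and*

$$\sup_x\Big|\Pr(\sqrt B\bar\xi+\Xi\le x\,|\,\tilde v)-\Phi\big(x/\sqrt{\tilde v^2+\varsigma^2}\big)\Big|\le CB^{-L/8}.$$

**Proof of Lemma A.4**: The $k$-statistics of order at least two are translation invariant U-statistics with polynomial kernels. Writing each as an average of i.i.d. averages and using the Marcinkiewicz–Zygmund inequality shows that its error is $O(B^{-1/4})$ in every $L^p$. Markov's inequality gives the first claim.

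Condition on a value of $\tilde v$ outside the exceptional event. The coefficients of $\hat P$ are then $O(B^{-1/8})$ in every $L^p$. Write $\hat P(-d/dx)f_\varsigma=\hat\pi f_\varsigma$, where $\hat\pi$ is a polynomial. For every $p$,

$$E\int|\hat\pi|^pf_\varsigma\le C(B^{-1/8}\varsigma^{-L^2})^p.$$

The signed density $(1+\hat\pi)f_\varsigma$ integrates to one, so the density of $\Xi$ is at most $(1+|\hat\pi|)f_\varsigma$. This gives the second moment bound.

The $L^1$ distance between the density of $\Xi$ and the signed density is twice the negative mass of the latter. That mass is at most $\int|\hat\pi|^pf_\varsigma$. At a cost $O(B^{-M})$ we may thus replace the law of $\Xi$, which is independent of $\bar\xi$, by the expected signed density. The groups are independent, so the Fourier transform of this density is

$$e^{-\varsigma^2u^2/2}\sum_{i=0}^L\frac{(-\Delta(\mathrm iu))^i}{i!},\qquad\Delta\equiv E[\hat\Delta_1|\tilde v].$$

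For $|u|\le\log^2B$, we have $|\Delta(\mathrm iu)|\le CB^{-1/8}u^2$, and the characteristic function of $\sqrt B\bar\xi$ is

$$\exp\{-\tilde v^2u^2/2+\Delta(\mathrm iu)+O(B^{-(L-1)/2}|u|^{L+1})\}.$$

On this range the product of the two transforms differs from $e^{-(\tilde v^2+\varsigma^2)u^2/2}$ by at most

$$CB^{-L/8}e^{-cu^2}(|u|^{L+1}+|u|^{2L+2}).$$

For $|u|>\log^2B$ the difference is at most $C|u|^{L^2}e^{-\varsigma^2u^2/2}$, whose integral over that range is $O(B^{-M})$ for every $M$. By Fourier inversion, the distribution functions differ by at most the integral of the absolute difference against $du/(2\pi|u|)$. *Q.E.D.*

**Proof of Theorem 3.1**: The variance $V^{-1}$ is bounded and bounded away from zero on $\mathcal P$. By Lemma A.3, $\kappa_2=V^{-1}+O(\eta)$, so Lemma A.4 applies.

Condition on the first three blocks and on $\tilde v$, outside a negligible event. The cdf of $W_n$ is then uniformly within $CB^{-L/8}\le Ck_n^{-2\nu}$ of $\Phi(\cdot-\mu_n)$, where $\mu_n\equiv(\bar\theta-\theta_0)/\widehat{se}$. By Lemmas A.1 and A.3,

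$$|\mu_n|\le C\sqrt B\,k^{6\varepsilon-\nu}\le Ck_n^{\varepsilon/2+(1-9\varepsilon)(6\varepsilon-\nu)}\le Ck_n^{-(\nu-\varepsilon')}.$$

Result (2) follows because $\Phi$ is Lipschitz. The function $\mu\mapsto\Phi(x-\mu)-\Phi(-x-\mu)$ is even and has a uniformly bounded second derivative, which gives (3).

For (1), note that $\sqrt{NB}(\hat\theta-\theta_0)=\sqrt B\bar\xi+\Xi+o(1)$ and $\Xi=o_P(1)$. The approximation errors in Lemma A.3 are centered and independent across blocks, so they contribute $O_P(\eta)$ to $\sqrt B\bar\xi$. Only $o(n)$ observations lie outside the main group. Finally, $\tilde v^2+\varsigma^2=V^{-1}+o_P(1)$. *Q.E.D.*

**Proof of Lemma 4.1**: Choose the signs in (4.1) at random, as in Salem and Zygmund (1954). Apply Hoeffding's inequality on a grid of polynomial size in $2^l$, and a Lipschitz bound between grid points. For some choice of signs,

$$\sup_{w,x_2}\Big|\sum_{2^l<j\le2^{l+1}}\pm e_j(w)e_j(x_2)\Big|\le C\sqrt{(l+1)2^l}.$$

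Since $\sum_l\sqrt{(l+1)2^l}/\bar\tau_{2^l}<\infty$, a small $c$ gives $1/2\le K\le3/2$.

For small $c_0$, (4.2) is a density bounded away from zero, and (4.3) has density at least $c_1/2$ on $[-1,1]$. In both models $Y_2$ is uniform. The bounds in Assumptions 2.1 and 2.2(i) are then immediate. Below, a subscript $k$ on a function denotes truncation of its Fourier series.

*Model (M).* Both $E[Y_3|X]$ and $E[\theta Y_1+h(Y_2)|X]$ equal $\mu(X)$. With $f=Kg$,

$$T(\vartheta,g)=f(x_2)+x_1(\vartheta+\langle\omega,f\rangle).$$

Thus $\|T(\vartheta,g)\|\asymp|\vartheta|+\|Kg\|$, $\tau_k\asymp1/|\sigma_k|$ and $T\mathcal B_k\subset\mathcal M_k$. This gives Assumption 2.2. Assumption 2.3(i) holds because $\|K(h_k-h)\|\le|\sigma_{k+1}|\,\|h_k-h\|$.

The function $(x_1-\omega(x_2))/(1+\|\omega\|^2)$ is orthogonal to every $Tg$. It differs from $D-Tw$ by $O(k^{-t/d})$ when $w=K^{-1}\omega_k/(1+\|\omega\|^2)$. It is therefore $\psi$, and Assumption 2.3(ii) follows.

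*Model (Q).* For small $c_0$, all values $\alpha'(Z)$ with $\alpha'=(\theta',h')\in\mathcal A$ lie in the neighborhood of zero where $F_0$ is linear, $F_1(y)=y^2$ and $F_2(y)=1$. Hence

$$m(\alpha')=c_1\big\{K(h'-h)+x_1[\theta'-\theta+K(h'^2-h^2)]\big\}.$$

We use the multiplier inequality $\|hg\|_{H^u}\le C\|h\|_{H^s}\|g\|_{H^u}$, valid for $s>d/2$ and $|u|\le s$. It follows from the algebra property of $H^s$ by duality and interpolation. Also, $K$ is an isomorphism from $H^u$ to $H^{u+a}$ for every $u$.

Define $\Gamma f\equiv2K(hK^{-1}f)$, whose $L^2$ adjoint is $\Gamma^*f=2K^{-1}(hKf)$. Since $a$, $|t-a|$ and $t+a$ are all at most $s$, both operators have norm at most $1/2$ on $L^2$ and on $H^t$ when $c_0$ is small. With $f=Kg$,

$$T(\vartheta,g)=c_1\{f+x_1(\vartheta+\Gamma f)\}.$$

Thus $\|T(\vartheta,g)\|\asymp|\vartheta|+\|Kg\|$, and the same holds for $\Pi_kT$ on $\mathcal B_k$. Assumptions 2.2 and 2.3(i) follow as before.

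Projecting $D=c_1x_1$ on the closed space $\{f+x_1\Gamma f:f\in L^2\}$ gives

$$\psi=c_1\{-f^*+x_1(1-\Gamma f^*)\},\qquad f^*\equiv(I+\Gamma^*\Gamma)^{-1}\Gamma^*1.$$

The Neumann series shows that $f^*$ and $\Gamma f^*$ are bounded in $H^t$. Also $\|\Gamma f^*\|\le1/4$. Taking $w=K^{-1}f_k^*$ verifies Assumption 2.3(ii).

Finally, $m(\alpha')-T(\alpha'-\alpha_0)=c_1x_1K((h'-h)^2)$. By the multiplier inequality on $H^{-a}$, its norm is at most $C\|K(h'-h)\|\le C\|m(\alpha')\|$. Both components of $m(\alpha')$ are bounded in $H^{s+a}$, so $\|m(\alpha')-\Pi_km(\alpha')\|\le Cb_k$. This gives Assumption 2.3(iii). *Q.E.D.*

**Proof of Theorem 4.1**: We may take $\iota_n$ nonincreasing. For each $C$, the set of $\zeta$ satisfying

$$|E_{0,\zeta}[\phi_n]-\pi_0|\le C\iota_nr_n^j\quad\text{for all }n\ge2 \tag{A.8}$$

is closed. It suffices to show that it has empty interior. Suppose instead that (A.8) holds on a ball around an interior point $\zeta_*$ of $\mathcal N$. Put $P_*\equiv P_{0,\zeta_*}$. In both submodels $dP_{\theta,\zeta_*}/dP_*=1+\theta S$ for a bounded score $S$.

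STEP 1: *Perturbations.* Let $k\to\infty$ along powers of two. Let $J\equiv\{k+1,\dots,2k\}$, and let $\sigma$ be the common value of $|\sigma_i|$ on $J$. Put

$$\varrho\equiv\max\{1/\log k,\ \iota_k^{1/(2j(1+\nu))}\}\to0,\qquad n\equiv\lceil\varrho|J|\sigma^{-2q}\rceil.$$

For large $k$ we have $n\ge k$ and $k_n\ge c\varrho k$. For independent random signs $\epsilon=(\epsilon_i)_{i\in J}$, let $g_\epsilon\equiv|J|^{-1/2}\sum_{i\in J}\epsilon_ie_i$, so that $\|g_\epsilon\|=1$. Keep $\theta=0$ and set

$$\begin{aligned}
\text{(M):}&\quad h=h_*+z_1(n\sigma^2)^{-1/4}g_\epsilon,\quad\omega=\omega_*+z_2(n\sigma^2)^{-1/4}\sigma K^{-1}g_\epsilon,&&Q(z)\equiv z_1z_2;\\
\text{(Q):}&\quad h=h_*+z_1n^{-1/4}g_\epsilon,&&Q(z)\equiv z_1^2.
\end{aligned}$$

These values lie in the ball for all signs when $0\le z_i\le\ell_i$. In model (M) we may take $\ell_1=c(\varrho|J|)^{1/4}k^{-s/d}$ and $\ell_2=c(\varrho|J|)^{1/4}k^{-t/d}$. In model (Q) we take $\ell_1=\ell_2=cn^{1/4}k^{-s/d}$. In each case $\ell_1,\ell_2\to0$ and

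$$\ell_1\ell_2\ge c\varrho^{1/2}k^{-\nu}\ge c\varrho^{1+\nu}r_n. \tag{A.9}$$

By (4.2) and (4.3), the likelihood ratio of one observation with respect to $P_*$ is $1+\Delta_\epsilon$, where

$$\Delta_\epsilon=\sum_{i\in J}\epsilon_iA_i+n^{-1/2}Q(z)S_\epsilon.$$

The $A_i$ are linear in $z$. We have $S_\epsilon=S$ in model (M) and $S_\epsilon=S\cdot K(g_\epsilon^2)(X_2)$ in model (Q). All these terms have mean zero under $P_*$. We use the same formula to define $\Delta_\epsilon$ for complex $z$ in the closed unit polydisc, whether or not it corresponds to a probability law.

In model (M), the linear part involves the perturbations of $h$ and $\omega$ only through their images under $K$. In model (Q) it involves $Kg_\epsilon$ and $\Gamma Kg_\epsilon$. The density of $P_*$ is bounded below where it is perturbed. In both models, therefore, for $u\in\mathbb C^J$,

$$\Big\|\sum_iu_iA_i\Big\|^2\le\frac{C\sigma^q}{\sqrt n\,|J|}|u|^2\le\frac{C\sqrt\varrho}{n\sqrt{|J|}}|u|^2. \tag{A.10}$$

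Next, $S_\epsilon$ is uniformly bounded and $E_\epsilon\|S_\epsilon-S\|^2\to0$. This needs proof only in model (Q), where $0\le K(g_\epsilon^2)\le3/2$ and

$$\|K(g_\epsilon^2)-1\|^2=\sum_{l\ge2}\sigma_l^2\langle g_\epsilon^2,e_l\rangle^2.$$

For fixed $l\ge2$ and large $k$, the variable $\langle g_\epsilon^2,e_l\rangle$ has mean zero. Its variance is at most $2k^{-2}\sum_{i\in J}\|e_ie_l\|^2\le4/k$. These variables are bounded by $\sqrt2$ and $\sum_l\sigma_l^2<\infty$, so dominated convergence applies.

STEP 2: *The mixture imitates a change in $\theta$.* Define

$$\mathcal L_n(z)\equiv E_\epsilon\prod_{i=1}^n(1+\Delta_\epsilon(Z_i)),\qquad\mathcal L_n^0(z)\equiv\prod_{i=1}^n(1+n^{-1/2}Q(z)S(Z_i)).$$

We claim that $\|\mathcal L_n(z)-\mathcal L_n^0(z)\|\to0$ in $L^2(P_*^n)$, uniformly on the polydisc. It suffices to argue along convergent sequences of values of $z$.

With $\epsilon'$ an independent copy of $\epsilon$,

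$$\|\mathcal L_n\|^2=E(1+\Upsilon/n)^n,\qquad\Upsilon\equiv n\langle\Delta_\epsilon,\Delta_{\epsilon'}\rangle.$$

Expand $\Upsilon$ into four terms.

- Given $\epsilon'$, the product of the two linear parts is a Rademacher sum. By (A.10), its coefficient vector has norm at most $C\varrho^{1/2}$.
- Each of the two cross terms is conditionally a Rademacher sum, with coefficient norm at most $C\varrho^{1/4}$.
- The last term, $|Q(z)|^2\langle S_\epsilon,S_{\epsilon'}\rangle$, is bounded and equals $|Q(z)|^2\|S\|^2+o_P(1)$.

Thus $\Upsilon=|Q(z)|^2\|S\|^2+o_P(1)$, and $Ee^{2|\Upsilon|}$ is bounded by Hoeffding's inequality. Since $|(1+\Upsilon/n)^n|\le e^{|\Upsilon|}$, uniform integrability gives

$$\|\mathcal L_n\|^2=\exp(|Q(z)|^2\|S\|^2)+o(1).$$

The same argument gives the same value for $\langle\mathcal L_n,\mathcal L_n^0\rangle$ and $\|\mathcal L_n^0\|^2$. This proves the claim.

STEP 3: *Derivatives.* The polynomials $u\mapsto E_*[\phi_n\prod_i(1+uS(Z_i)/\sqrt n)]$ are bounded by $\exp(|u|^2\|S\|^2/2)$ on $\mathbb C$. They converge to $\pi_{\zeta_*}$ on a real interval. By Vitali's theorem they converge locally uniformly to an entire extension of $\pi_{\zeta_*}$.

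By Step 2, the polynomials $\mathcal G_n(z)\equiv E_*[\phi_n\mathcal L_n(z)]$ converge uniformly on the polydisc to $\pi_{\zeta_*}(Q(z))$. By Cauchy's formula, all their derivatives converge uniformly near zero.

In model (M), take the mixed forward difference of $\mathcal G_n$ at zero of order $(j,j)$, with steps $\ell_1/j$ and $\ell_2/j$. In model (Q), take the forward difference of order $2j$ with step $\ell_1/(2j)$. The corresponding derivative of $\pi_{\zeta_*}(Q(z))$ at zero is a nonzero multiple of $\pi_{\zeta_*}^{(j)}(0)$. By (A.9), the difference therefore has absolute value at least

$$c(\ell_1\ell_2)^j\ge c\varrho^{j(1+\nu)}r_n^j\ge c\,\iota_n^{1/2}r_n^j.$$

At each point used in this difference, however, $\mathcal G_n$ is an average of null rejection probabilities at laws in the ball. Differences annihilate the constant $\pi_0$, so (A.8) bounds the same quantity by $4^jC\iota_nr_n^j$. This is a contradiction for large $k$.

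Density of the complement follows from Baire's theorem. If the supremum of the error were $o(r_n^j)$, some sequence $\iota_n$ would serve every $\zeta$, which is impossible. *Q.E.D.*

**Proof of Theorem 4.2**: The $\sigma_j$ are now summable, so the kernel bounds hold for small $c$. The rest of the proof of Lemma 4.1 for model (M) used only that $|\sigma_j|$ is nonincreasing and $1/|\sigma_j|\le C\bar\tau_j$. In part (2), that proof gives $w^*=K^{-1}\omega/(1+\|\omega\|^2)$.

Repeat the proof of Theorem 4.1 with $J=\{k\}$ and $\sigma=\sigma_k$. Then $n\asymp\varrho\sigma^{-2}$ and $k\asymp(\log n)^{d/a}$. Inequality (A.10) and Steps 2 and 3 are unchanged.

In part (1), $\ell_1\ell_2=c\varrho^{1/2}k^{-(s+t)/d}$. In part (2), $\ell_2$ acquires the additional factor $\sigma\asymp(\varrho/n)^{1/2}$. In both cases $\ell_1\ell_2\ge c\varrho^{1+\nu}r_n$ with the stated value of $r_n$, which is all that Step 3 requires. *Q.E.D.*
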